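# Logarithmically Many Price Increases Are Necessary and Sufficient for Safe Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how often a network must raise its prices in order to learn an efficient allocation without ever being overloaded. The safe dual gradient method of Turan and Alizadeh has regret $O(\sqrt T)$ over $T$ rounds, and it raises some link price in a constant fraction of them. We show that $\Theta(\log T)$ such rounds are necessary and sufficient to guarantee regret $T^\alpha$, for every fixed $\alpha\in(0,1)$. The upper bound holds on every network, and the same algorithm attains regret $O(\log T)$ with $O(\log T\log\log T)$ price increases. The lower bound holds on a line of three links, where every safe algorithm with $K$ increases has worst-case regret $Te^{-O(K+1)}$. On two links, regret $O(\sqrt T)$ requires no increase at all.

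## I. INTRODUCTION

Power distribution systems and data networks share limited capacity among users whose utilities are private. In the network utility maximization (NUM) framework [1], a coordinator prices each link, and each user responds to the total price of its route. When the responses are real consumption, every posted price must be *safe*: the demand it induces must respect all capacities.

The safe dual gradient method (SDGM) [2] starts from prohibitive prices and lowers them in small steps. Whenever one of the $m$ links is nearly full, it raises that link's price by $m-1$ steps. These increases are what make the method safe, and there are $\Omega(T)$ of them. They are also costly to users. While prices fall, everyone keeps what they were consuming, whereas an increase can force users to cut back.

This paper asks how many of these increases are needed. A coordinator that knew the utilities would need none, since the straight path from prohibitive prices down to optimal ones is safe. Any need for increases therefore comes from learning. Call a round in which some price rises a *hike*. Our contributions are as follows:

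- We introduce the safe markdown method (SMM). On every network it attains regret $O(\log T)$ with $O(\log T\log\log T)$ hikes, or regret $T^\alpha$ with $O(\log T)$ hikes (Theorem 1).
- The constants of the SMM depend on the subdeterminants of the routing matrix. A second method attains regret $O(\sqrt T)$ with polynomial constants and about $\frac n2\log_2T$ hikes, where $n$ is the number of users (Theorem 2).
- We prove that $\Omega(\log T)$ hikes are necessary for regret $T^\alpha$, even for randomized algorithms (Theorem 3). The construction has three links, which is the fewest possible.

The SMM combines two ingredients: 1) it plans a decreasing price path backward from its target, so that the guaranteed spare capacity stays proportional to the welfare loss, and 2) it corrects a wrong demand estimate with one decreasing sweep, whose resolution improves doubly exponentially each time the same error recurs.

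**Related work:**

1. *Safe pricing:* Feasibility of dual descent under an aggregate supply constraint is studied in [3]. The best regret bound we know of in the safe NUM literature is the $O(\log T)$ bound of [4]. That method handles general convex constraints, but it uses user-specific prices and smooth utilities with Lipschitz Hessians. Bandit feedback is treated in [5]. None of these works studies how many hikes are needed. For the model of [2], the SMM matches the rate of [4] with link prices and without those smoothness assumptions. Like [4] and unlike [2], our methods observe individual demands and compute prices centrally.

2. *Monotone learning:* For one product with noisy rewards, monotone prices lead to regret $\tilde\Theta(T^{3/4})$ [6], [7], and [7] also considers a penalty per markup. Coordinate-wise monotone optimization of a separable function over a known polyhedron is studied in [8]. Our obstruction is different. There is no noise, but the safe price set is unknown and the links of a route are complements.

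3. *Techniques:* Lemma 1 is a proximity argument in the style of [9], [10]. Certifying safety with Lipschitz envelopes is standard in safe exploration [11]. The doubly exponential sweep adapts the price search of Kleinberg and Leighton [12].

**Paper Organization:** Section II sets up the problem. Section III describes the SMM, and Section IV proves the upper bounds. Section V proves the lower bound.

**Notation and Basic Definitions:** We write $[n]=\{1,\dots,n\}$ and $[u]_+=\max\{u,0\}$. The all-ones vector is $\mathbf 1$, and $e_j$ is the $j$th unit vector. Vector inequalities are entrywise. A differentiable function $f$ on an interval is $\mu$-strongly concave if $f'(u)-f'(v)\ge\mu(v-u)$ whenever $u\le v$.

## II. PROBLEM SETUP

We consider the NUM problem

$$\max_{x\in\prod_i[0,\bar x_i]}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad Ax\le c,\tag{1}$$

where $A\in\{0,1\}^{m\times n}$ and $c>0$. Each route $S_i=\{j:A_{ji}=1\}$ is nonempty. Let $c_{\min}$ and $c_{\max}$ be the extreme capacities, and let $\kappa\ge1$ be the largest absolute value of a subdeterminant of $A$. For example, $\kappa=1$ when the routes are intervals of a line.

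**Assumption 1.** Each $f_i$ is increasing and $\mu$-strongly concave on $[0,\bar x_i]$.

**Assumption 2.** Each $f_i$ satisfies $f_i'(0)\le\bar\lambda$.

Assumption 2 is the condition suggested in [2] for a safe start. Positive lower bounds on demand can be shifted to zero. An unbounded domain can be truncated at any level above $c_{\max}$, which changes neither the optimum nor any feasible response.

Let $x^\star$ and $f^\star$ be the solution and the value of (1). User $i$ responds to a price $p$ with

$$g_i(p)=\arg\max_{0\le x\le\bar x_i}\{f_i(x)-px\}.$$

This function is nonincreasing, $1/\mu$-Lipschitz, and zero on $[\bar\lambda,\infty)$. The coordinator knows only $A,c,\mu,\bar\lambda$. In round $t$ it posts $\lambda^t\ge0$ and observes $x^t=g(p^t)$, where $p^t=A^\top\lambda^t$.

**Definition 1.** An algorithm is *safe* if $Ax^t\le c$ for all $t$ and all utilities satisfying the assumptions. Its regret and its number of hikes are

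$$R(T)=\sum_{t=1}^T\big(f^\star-f(x^t)\big),\qquad H(T)=\#\{2\le t\le T:\lambda^t\not\le\lambda^{t-1}\}.$$

The SDGM has $H(T)=\Omega(T)$ whenever $m\ge2$ and zero prices overload a link. Indeed, safety keeps its largest price away from zero. For large $t$, every hike-free round therefore lowers that price by the step size $\gamma/\sqrt t$. A hike raises $\sum_j\lambda_j$ by at most $m(m-1)\gamma/\sqrt t$. Since this sum is bounded, a constant fraction of the rounds in $[T/2,T]$ are hikes.

We use two bounds on the regret of a round. The first is weak duality, and the second follows from $0\le f_i'\le\bar\lambda$:

$$f^\star-f(x^t)\le(\lambda^t)^\top(c-Ax^t),\tag{2}$$

$$f^\star-f(x^t)\le n\bar\lambda\varepsilon\quad\text{if }x^t\ge x^\star-\varepsilon\mathbf 1,\ \varepsilon\ge0.\tag{3}$$

A *demand model* is a vector $h$ of continuous nonincreasing functions that vanish on $[\bar\lambda,\infty)$. A price $\lambda\ge0$ *clears* $(h,b)$ if the slack $b-Ah(A^\top\lambda)$ is nonnegative and orthogonal to $\lambda$. By (2), a price that clears $(g,c)$ induces $x^\star$.

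Let $\Lambda=[0,\bar\lambda]^m$. For $b>0$ and $z\in\Lambda$, let $Q(h,b,z)$ be any solution of the convex problem

$$\min_{z\le\lambda\le\bar\lambda\mathbf 1}\ b^\top\lambda+\sum_{i=1}^n\int_{[A^\top\lambda]_i}^\infty h_i(p)\,dp.$$

The gradient of the objective is the slack, whose $j$th entry equals $b_j>0$ when $\lambda_j=\bar\lambda$. Hence $\lambda=Q(h,b,z)$ satisfies

$$Ah(A^\top\lambda)\le b,\quad\text{with equality in row }j\text{ if }\lambda_j>z_j.\tag{4}$$

In particular, $Q(h,b,0)$ clears $(h,b)$.

## III. SAFE MARKDOWN METHOD

Let $\mathcal D_i$ contain $(\bar\lambda,0)$ and all pairs $(p_i^t,x_i^t)$ observed so far. Define the envelopes

$$\underline g_i(p)=\max_{(p',x')\in\mathcal D_i}\Big[x'-\frac{[p-p']_+}{\mu}\Big]_+,\qquad \overline g_i(p)=\min_{(p',x')\in\mathcal D_i}\Big(x'+\frac{[p'-p]_+}{\mu}\Big).$$

Both are demand models. For every recorded price $p'$ of user $i$, they satisfy

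$$\underline g_i(p)\le g_i(p)\le\overline g_i(p)\le\underline g_i(p)+|p-p'|/\mu.\tag{5}$$

The method has one parameter $M\ge2$. Its margins, tolerances and sweep heights are

$$\sigma_k=2^{-k}c_{\min},\qquad\delta_k=\frac{\sigma_k}{4n},\qquad r_1=\bar\lambda,\qquad r_a=\bar\lambda M^{-(3/2)^{a-2}}\quad(a\ge2).$$

---

**Algorithm 1: Safe Markdown Method**

For phases $\ell=1,2,\dots$, do the following, updating the envelopes after every round.

1. **Plan.** Freeze the model $h=\underline g$. Set $z^0=\bar\lambda\mathbf 1$, $z^{\ell+1}=0$, and
$$z^k=Q(h,\ c-\sigma_k\mathbf 1,\ z^{k+1}),\qquad k=\ell,\ell-1,\dots,1.$$
Let $\Gamma$ be the polygonal path through $z^0\ge z^1\ge\dots\ge z^\ell$. The *level* of $\lambda\in\Gamma$ is the largest $k\in[\ell]$ with $\lambda\le z^{k-1}$.

2. **Descend.** Post the last point $\lambda^t$ of $\Gamma$ that satisfies $A\overline g(A^\top\lambda^t)\le c$. Let $k$ be its level.
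   - If $x_i^t>h_i(p_i^t)+2\delta_k$ for some $i$, call the round a *surprise* and go to Step 3.
   - Otherwise, go to Step 4 if $\lambda^t=z^\ell$, and repeat Step 2 if not.

3. **Sweep.** Pick such a user $i$ and a link $j\in S_i$. Let $\xi$ be the multiple of $\delta_k$ in the interval $\big(h_i(p_i^t)+\delta_k,\ h_i(p_i^t)+2\delta_k\big]$. Give the surprise the *label* $(i,k,\xi)$. If it is the $a$th surprise with this label, counting all phases, let $N=\lceil r_a/r_{a+1}\rceil$ and post
$$\lambda^t+\frac{\nu r_a}{N}e_j,\qquad \nu=N,N-1,\dots,1.$$
Return to Step 1 with the same $\ell$.

4. **Hold.** Post $z^\ell$ for $2^\ell$ further rounds, and end the phase.

---

The clearing prices for successive margins need not be monotone, so following them would require repeated hikes. Step 1 instead starts at the target and only raises prices, which makes the reversed path decreasing. The path is planned with the lower envelope, while each move along it is certified with the upper envelope.

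## IV. FEASIBILITY AND REGRET ANALYSIS

We first establish safety and the geometry of the planned paths. We then bound the regret and the number of hikes.

### A. Feasibility Analysis

**Proposition 1.** *Algorithm 1 is safe. A hike can occur only in the first round after Step 1 or in the first round of a sweep.*

*Proof.* The condition in Step 2 holds at $z^0$, and it implies feasibility by (5). Every price posted in Steps 3 and 4 is at least a price already found feasible. Finally, $\overline g$ only decreases as data accumulate, so successive executions of Step 2 never move backward along $\Gamma$. ∎

The next lemma shows that clearing demands are stable under changes of capacity, even though clearing prices may not be.

**Lemma 1.** *If $\lambda$ clears $(h,b)$ and $\lambda'$ clears $(h,b')$, then*

$$\|h(A^\top\lambda)-h(A^\top\lambda')\|_\infty\le\kappa\|b-b'\|_1.$$

*Proof.* Let $y,y'$ be the two demands and $s,s'$ the two slacks. Put

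$$V=[A\ \ I],\qquad u=(y-y',\,s-s'),\qquad w=V^\top(\lambda-\lambda').$$

Then $Vu=b-b'$. Monotonicity and complementary slackness give $u_lw_l\le0$ for every $l$. The inequality is strict when $l\le n$ and $u_l\ne0$, because different demands require different prices.

Consider the polyhedron of solutions of $Vv=b-b'$ in which each $v_l$ is zero or has the sign of $u_l$. It is pointed and contains $u$. Thus $u=v+v^0$, where $v$ is a convex combination of vertices, $Vv^0=0$, and $v^0$ obeys the same sign conditions. We have $w^\top v^0=0$, and every term of this sum is nonpositive. Hence the first $n$ entries of $v^0$ vanish.

The nonzero entries of a vertex are entries of $U^{-1}(b-b')$ for a nonsingular $m\times m$ submatrix $U$ of $V$. By Cramer's rule, the entries of $U^{-1}$ are at most $\kappa$ in absolute value. So $\|v\|_\infty\le\kappa\|b-b'\|_1$. ∎

**Lemma 2.** *Let $B=3\kappa m+2c_{\max}/c_{\min}$. In any plan, a point $\lambda\in\Gamma$ of level $k$ satisfies*

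$$Ah(A^\top\lambda)\le c-\sigma_k\mathbf 1,\qquad\|h(A^\top\lambda)-x^\star\|_\infty\le B\sigma_k.$$

*Proof.* Write $y^k=h(A^\top z^k)$. Since $z^k\le\lambda\le z^{k-1}$,

$$y^{k-1}\le h(A^\top\lambda)\le y^k\le y^\ell.\tag{6}$$

The first claim follows from (4). For $k=1$, the second holds because both vectors lie in $[0,c_{\max}]^n$. Assume from now on that $2\le k\le\ell$.

We show by downward induction that

$$y^l\ge y^\ell-\sigma_l\mathbf 1,\qquad l=\ell,\dots,1.\tag{7}$$

Let $l<\ell$. If $y_i^l=y_i^{l+1}$, the inductive hypothesis applies. Otherwise some $j\in S_i$ has $z_j^l>z_j^{l+1}$. Then (4) gives $[Ay^l]_j=c_j-\sigma_l$, so $y_i^\ell-y_i^l\le[A(y^\ell-y^l)]_j\le\sigma_l$.

Next, let $\lambda'$ be the price held at the end of phase $\ell-1$. Let $x'$ be its true demand, and let $y'$ be its demand under the model frozen at that time. That phase ended without a surprise, so $0\le x'-y'\le(\sigma_\ell/n)\mathbf 1$. The price $\lambda'$ clears $(g,b)$ for

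$$b=c-2\sigma_\ell\mathbf 1+A(x'-y'),\qquad c-2\sigma_\ell\mathbf 1\le b\le c-\sigma_\ell\mathbf 1.$$

It also clears $(h,b)$, because $h$ agrees with $g$ at previously recorded prices. Applying Lemma 1 to $g$ and to $h$ gives

$$\|x'-x^\star\|_\infty\le2\kappa m\sigma_\ell,\qquad\|y^\ell-x'\|_\infty\le\kappa m\sigma_\ell.$$

With (6) and (7), this yields $\|h(A^\top\lambda)-x^\star\|_\infty\le\sigma_{k-1}+3\kappa m\sigma_\ell\le B\sigma_k$. ∎

### B. Regret Analysis

**Lemma 3.** *Over the whole run, at most $n(8nB+5)$ labels of each level occur. If a label of level $k$ has an $a$th surprise with $a\ge2$, then $r_a>\mu\delta_k$.*

*Proof.* By Lemma 2, a label $(i,k,\xi)$ satisfies $|\xi-x_i^\star|\le(4nB+2)\delta_k$. This gives the count.

Fix a label. Since $\xi>0$, the price $q=\max\{p:g_i(p)\ge\xi\}$ exists and is less than $\bar\lambda$. Every surprise with this label has $x_i^t>\xi$, and hence $p_i^t\le q$. We prove by induction that the $a$th one has $q-p_i^t\le r_a$. This is clear for $a=1$.

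Suppose it holds for $a$. That surprise and its sweep record prices covering $[p_i^t,p_i^t+r_a]$ with spacing at most $r_{a+1}$. One of them, say $p'$, lies in $[q-r_{a+1},q]$, so $g_i(p')\ge\xi$. Every later model therefore satisfies

$$h_i(p)\ge\xi-[p-p']_+/\mu\quad\text{for all }p.$$

The next surprise with this label occurs at a price $p\le q$ with $h_i(p)<\xi-\delta_k$. Consequently,

$$q-r_{a+1}+\mu\delta_k\le p'+\mu\delta_k<p\le q.$$

This completes the induction and shows that $r_{a+1}>\mu\delta_k$. ∎

**Theorem 1.** *For all $M\ge2$ and $T\ge2$, Algorithm 1 is safe and satisfies*

$$R(T)\le CM\log T,\qquad H(T)\le C\log T\cdot\log\Big(2+\frac{\log T}{\log M}\Big),$$

*where $C$ is bounded by a polynomial in $m,n,\kappa,\bar\lambda,1/\mu,c_{\max},1/c_{\min}$.*

*Proof.* Because of Step 4, the number $P$ of phases begun by time $T$ is at most $1+\log_2T$. Only levels $k\le P$ occur. Since $g\ge h$, Lemma 2 and (3) bound the regret at a point of level $k$ by $n\bar\lambda B\sigma_k$. We split the rounds into three groups.

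*1) Rounds after which Step 2 is repeated.* The posted point is not the end of $\Gamma$, so by continuity some link has $[A\overline g(p^t)]_j=c_j$. Here $\overline g$ is the envelope before the round. By Lemma 2, some user has

$$\overline g_i(p_i^t)-h_i(p_i^t)\ge\sigma_k/n=4\delta_k.$$

There was no surprise, so $\overline g_i(p_i^t)-g_i(p_i^t)\ge2\delta_k$. Thus $p_i^t<\bar\lambda$, and by (5) it is at distance at least $2\mu\delta_k$ from every price previously recorded for user $i$.

Over the whole run, there are therefore at most $n\bar\lambda/(2\mu\delta_k)$ such rounds of level $k$. Their total regret is at most $2n^3B\bar\lambda^2/\mu$. Summing over levels gives $O(P)$.

*2) The last descent round and the holding rounds of each phase.* These cost at most $(2^\ell+1)n\bar\lambda B\sigma_\ell=O(1)$ in phase $\ell$, and $O(P)$ in total.

*3) Surprises and sweeps.* The $a$th surprise of a label and its sweep take $N+1\le3r_a/r_{a+1}$ rounds. Each has regret at most $n\bar\lambda(B\sigma_k+r_a/\mu)$. For $a=1$, the total is $O(M)$. For $a\ge2$, Lemma 3 gives $\sigma_k<4nr_a/\mu$, so the total is

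$$O\big(r_a^2/r_{a+1}\big)=O\big(M^{-\frac12(3/2)^{a-2}}\big).$$

These terms sum to $O(1)$. There are $O(P)$ labels, so this group costs $O(MP)$. This proves the regret bound.

For the hikes, Lemma 3 shows that an $a$th surprise with $a\ge2$ requires

$$(3/2)^{a-2}\log M<\log\frac{\bar\lambda}{\mu\delta_P}=O(\log T).$$

Each of the $O(P)$ labels thus has $O(\log(2+\log T/\log M))$ surprises. By Proposition 1, $H(T)$ is at most $P$ plus twice the number of surprises. ∎

The choice $M=2$ needs no knowledge of $T$. It gives regret $O(\log T)$ with $O(\log T\log\log T)$ hikes. For large $T$, the choice $M=T^{\alpha/2}$ gives regret at most $T^\alpha$ with $O(\log T)$ hikes.

### C. Polynomial Dependence on the Network

For general routing matrices, $\kappa$ can be exponentially large. At the regret rate of the SDGM, this dependence can be removed by exploring one route at a time. The resulting method solves nonconvex subproblems, and we make no claim about its running time.

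**Theorem 2.** *Given $T$, let $K=n\lceil\log_2(1+(n+3)\sqrt T\,c_{\max}/c_{\min})\rceil$. There is a safe algorithm with $H(T)\le K$ and*

$$R(T)\le\bar\lambda\|c\|_1\Big[\Big(\frac{n^2(n+3)\bar\lambda}{\mu c_{\min}}+2\Big)\sqrt T+K\Big].$$

*Proof.* Put $\varepsilon=c_{\min}/((n+3)\sqrt T)$ and $\gamma=\mu\varepsilon/n$. For a route $S$, let $p_S(\lambda)=\sum_{j\in S}\lambda_j$. Let $G_S,\underline G_S,\overline G_S$ be the sums of $g_i,\underline g_i,\overline g_i$ over the users with route $S$.

We maintain a recorded price $\pi_S$ that starts at $\bar\lambda$ and falls in steps of at most $\gamma$. By (5),

$$\overline G_S-\underline G_S\le\varepsilon\quad\text{on }[\pi_S,\infty).\tag{8}$$

*Exploration.* Process the routes in order of increasing size. For the current route $S$, let $Y$ be the set of multiples of $\varepsilon$ in $[0,\min_{j\in S}c_j-\varepsilon]$. For $y\in Y$, let $\lambda^y$ minimize $p_S(\lambda)$ over $\lambda\in\Lambda$, subject to $\lambda_j=\bar\lambda$ for $j\notin S$ and

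$$\sum_{\text{routes }S'\subsetneq S,\ j\in S'}\overline G_{S'}(p_{S'}(\lambda))+y+\varepsilon\le c_j,\qquad j\in S.\tag{9}$$

This problem is feasible, since $\bar\lambda\mathbf 1$ satisfies it.

To *test* $y$, repeat the following while $G_S(\pi_S)\le y$ and $\pi_S>p_S(\lambda^y)$. Replace $\pi_S$ by $\max\{\pi_S-\gamma,\,p_S(\lambda^y)\}$. Then post the point of the segment from $\bar\lambda\mathbf 1$ to $\lambda^y$ at which $p_S=\pi_S$.

Prices decrease during a test. The demand of route $S$ stays at most $y+\varepsilon$, and routes not contained in $S$ demand nothing. So the test is safe by (9).

Call $y$ *low* if its test ends with $G_S(\pi_S)>y$. Otherwise call it *high*, in which case $\pi_S\le p_S(\lambda^y)$. Both inequalities persist as $\pi_S$ falls. Declare $-\varepsilon$ low and $\max Y+\varepsilon$ high. Bisection finds a low $y$ with $y+\varepsilon$ high in at most $K/n$ tests.

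We claim that afterward, for every $\lambda\in\Lambda$,

$$Ag(A^\top\lambda)\le c-(n+2)\varepsilon\mathbf 1\quad\Longrightarrow\quad p_S(\lambda)\ge\pi_S.\tag{10}$$

Suppose $\lambda$ violates (10). Then $G_S(p_S(\lambda))>y$, which forces $y+\varepsilon\in Y$. By induction, (10) holds for all smaller routes, so (8) applies to them at $\lambda$. Raising the coordinates outside $S$ to $\bar\lambda$ then gives a point that satisfies (9) for $y+\varepsilon$. Hence $p_S(\lambda)\ge p_S(\lambda^{y+\varepsilon})\ge\pi_S$, a contradiction.

*Commitment.* In all remaining rounds, post a fixed minimizer of $\lambda^\top(c-A\underline g(A^\top\lambda))$ over the points $\lambda\in\Lambda$ with $A\overline g(A^\top\lambda)\le c$. This is safe. By (8) and (10), the point $Q(g,c-(n+2)\varepsilon\mathbf 1,0)$ is a candidate. Its value is at most $2(n+1)m\bar\lambda\varepsilon\le2\bar\lambda\|c\|_1/\sqrt T$. By (2), this bounds the regret of each remaining round.

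Every exploration round lowers some $\pi_S$ by $\gamma$ or ends a test. There are thus at most $n\bar\lambda/\gamma+K$ of them, each with regret at most $\bar\lambda\|c\|_1$ by (2). Finally, the run consists of at most $K+1$ nonincreasing blocks. ∎

## V. LOWER BOUND

Consider three links of capacity $3$, and five users with the routes

$$\{1\},\quad\{1,2\},\quad\{2,3\},\quad\{3\},\quad\{1,2,3\}.$$

Set $\rho=10^{-4}$, $\mu=\rho/2$ and $\bar\lambda=17$. We have not optimized these constants.

**Theorem 3.** *On this network, let a possibly randomized algorithm be safe and satisfy $H(T)\le K$, almost surely on every instance. Then some instance satisfying Assumptions 1 and 2 has*

$$\mathbb E\,R(T)\ge\mu\rho^{4K+4}\,T.$$

In the construction, a higher demand from user 5 raises the optimal prices of the outer links and lowers that of the middle link. This demand is revealed one digit at a time. Safety allows the next digit to be read only at prices that nearly dominate the optimal prices for the digits read so far. Each digit therefore forces a guess, and a wrong guess costs a hike.

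### A. The Instances

Let $D=2K+1$. For $\omega\in\{0,1\}^D$, put $\theta_k=\sum_{l=1}^k\omega_l\rho^l$ and $\theta=\theta_D$. Let $\mathcal C$ be the set of all possible values of $\theta$. It contains every $\theta_k$. Define

$$F(u)=\max_{\zeta\in\mathcal C}\Big\{\zeta+\min\Big\{8(u-\zeta),\ \frac{u-\zeta}{8}\Big\}\Big\}.$$

The slopes of $F$ lie in $[1/8,8]$. Moreover, $F(u)\le u$, with equality on $\mathcal C$.

For $k\in[D+1]$, let $u_k=\theta_{k-1}+\rho^k+3\rho^{k+1}$. Then

$$u_{k+1}\le\theta_k+2\rho^{k+1}<\theta_k+3\rho^{k+1}\le u_k,\qquad k\in[D].\tag{11}$$

Define

$$W(u)=\sum_{k=1}^D\omega_k\rho^k\min\Big\{1,\ \Big[3-\frac{u-\theta_k}{\rho^{k+1}}\Big]_+\Big\}.$$

By (11), the $k$th term equals $\omega_k\rho^k$ for $u\le u_{k+1}$ and vanishes for $u\ge u_k$. Hence $W$ is nonincreasing and $1/\rho$-Lipschitz, and it has the following properties:

- **(W1)** $W(u)\ge\theta_k$ for $u\le u_{k+1}$. Also, $W\le\theta$ and $W(\theta)=\theta$.
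- **(W2)** The number $u_k$ and the restriction of $W$ to $[u_k,\infty)$ depend only on $\omega_1,\dots,\omega_{k-1}$.

The demand functions are

$$g_1(p)=g_4(p)=\Big[1-F\Big(\frac{p-1}2\Big)\Big]_+,\qquad g_2(p)=g_3(p)=[1-F(p-2)]_+,$$

$$g_5(3+3u)=[1+4W(u)-2u]_+.$$

Each is $1/\mu$-Lipschitz, strictly decreasing until it reaches zero, and zero for $p\ge17$. Let $f_i'$ be the inverse of the strictly decreasing part of $g_i$, on the domain $[0,g_i(0)]$. The resulting utilities satisfy Assumptions 1 and 2. Only user 5 depends on $\omega$.

Write $\lambda(\zeta)=(1+2\zeta,\ 1-\zeta,\ 1+2\zeta)$. At $\lambda(\theta)$, users 1 to 4 each demand $1-\theta$, and user 5 demands $1+2\theta$. All three links are full, so this allocation is $x^\star$.

**Lemma 4.** *Let $k\in[D]$. If $\lambda\ge0$ induces a feasible demand and $\mathbf 1^\top\lambda\le3+3u_{k+1}$, then*

$$\lambda\ge\lambda(\theta_k)-1800\rho^{k+1}\mathbf 1.\tag{12}$$

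*Proof.* Let $\Phi(v)=F(\theta_k+v)-\theta_k$, so that $\Phi(0)=0$ and $\Phi(v)\le v$ for all $v$. We first show that

$$\Phi(v)+\Phi(-v/4)\le0\qquad\text{for all }v>0.\tag{13}$$

A violation would force $\Phi(v)>v/4$ and $\Phi(-v/4)>-v$. Let $\theta_k+a$ and $\theta_k-b$ be the corresponding maximizers in the definition of $F$. Then

$$\min\Big\{8v-7a,\ \frac{v+7a}8\Big\}>\frac v4,\qquad\min\Big\{7b-2v,\ -\frac{7b}8-\frac v{32}\Big\}>-v.$$

Thus $a,b\in(v/7,\,8v/7)$. The three points $\theta_k-b<\theta_k<\theta_k+a$ of $\mathcal C$ have gaps within a factor $8$ of each other. However, if $l$ is the first digit at which they do not all agree, then one gap is at most $2\rho^{l+1}$ and the other is at least $\rho^l-2\rho^{l+1}$. This contradiction proves (13).

Now put $w=\rho^{k+1}$, $\eta=54w$ and $d=\lambda-\lambda(\theta_k)+16w\mathbf 1$. By (11) and (W1),

$$d_1+d_2+d_3\le\eta,\qquad x_5\ge1+2\theta_k-4w.$$

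Since the slopes of $\Phi$ are at least $1/8$,

$$x_1\ge1-\theta_k-\Phi(d_1/2),\qquad x_2\ge1-\theta_k-\Phi(d_1+d_2)+4w.$$

Symmetric bounds hold for $x_4$ and $x_3$. The capacity constraints therefore imply

$$\Phi(d_j/2)+\Phi(d_j+d_2)\ge0,\qquad j=1,3,\tag{14}$$

$$\Phi(d_1+d_2)+\Phi(d_3+d_2)\ge0.\tag{15}$$

We consider two cases.

1. *Suppose $d_2\ge0$.* If $d_j<0$ for some $j\in\{1,3\}$, then (14) gives $v=d_j+d_2>0$. By (13) and (14), $\Phi(d_j/2)\ge-\Phi(v)\ge\Phi(-v/4)$, so $d_j\ge-d_2/3$. This bound is trivial if $d_j\ge0$. Summing gives $d_2/3\le\eta$, and hence $d\ge-\eta\mathbf 1$.

2. *Suppose $d_2<0$.* Then (14) gives $d_1,d_3\ge0$. By (15) and symmetry, we may assume $d_1+d_2\ge0$, so $d_3\le\eta$. Now (14) for $j=3$ gives $\Phi(\eta+d_2)\ge-\Phi(\eta/2)\ge-4\eta$. Hence $d_2\ge-33\eta$.

In both cases $d\ge-1782w\mathbf 1$, which implies (12). ∎

### B. Counting the Hikes

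*Proof of Theorem 3.* Draw $\omega$ uniformly at random. The family of instances is finite, so we may condition on the algorithm's randomness. We thus treat the algorithm as deterministic, feasible on every member of the family, and limited to $K$ hikes.

For $k\in[D+1]$, let $\tau_k$ be the first round $t\le T$ with $\mathbf 1^\top\lambda^t\le3+3u_k$, or $\infty$ if there is none. Then $\tau_1\le\dots\le\tau_{D+1}$. By (W2), both $\tau_k$ and $\lambda^{\tau_k}$ are determined by $\omega_1,\dots,\omega_{k-1}$.

Let $k\le D$ and $\tau_k<\infty$. The price $\lambda^{\tau_k}$ cannot satisfy (12) for both values of $\omega_k$. Otherwise, take the bounds on the outer coordinates from $\omega_k=1$ and the bound on the middle coordinate from $\omega_k=0$. Since $5409\rho<1$, this gives

$$\mathbf 1^\top\lambda^{\tau_k}\ge3+3\theta_{k-1}+4\rho^k-5400\rho^{k+1}>3+3u_k,$$

which contradicts the definition of $\tau_k$.

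Let $\beta_k$ be the smallest value of $\omega_k$ for which $\lambda^{\tau_k}$ violates (12), and let $\beta_k=0$ if $\tau_k=\infty$. Each $\beta_k$ depends only on earlier digits. Hence $Z=\#\{k\in[D]:\omega_k=\beta_k\}$ is binomial with parameters $2K+1$ and $1/2$, and $\Pr(Z>K)=1/2$.

Suppose $\tau_{D+1}<\infty$. Whenever $\omega_k=\beta_k$, inequality (12) fails at time $\tau_k$, while by Lemma 4 it holds at time $\tau_{k+1}$. So the interval $(\tau_k,\tau_{k+1}]$ contains a hike. These intervals are disjoint, which gives $Z\le K$.

It follows that $\tau_{D+1}=\infty$ with probability at least $1/2$. On this event, every round has $p_5^t>3+3(\theta+\rho^{D+1})$. By (W1), $x_5^t\le x_5^\star-2\rho^{D+1}$. Feasibility of $x^t$ and strong concavity give

$$f^\star-f(x^t)\ge\frac\mu2\|x^t-x^\star\|_2^2\ge2\mu\rho^{2D+2}.$$

Regret is nonnegative on every feasible run, so $\mathbb E\,R(T)\ge\mu\rho^{4K+4}T$. Some $\omega$ attains at least this average. ∎

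Theorems 1 and 3 together answer our question.

**Corollary 1.** *Fix $\alpha\in(0,1)$. As $T\to\infty$, the least number of hikes with which a safe algorithm can guarantee regret at most $T^\alpha$ is $O(\log T)$ on every network. On the three-link network above, it is $\Theta(\log T)$.*

The lower bound cannot be obtained with fewer links.

**Proposition 2.** *If $m\le2$, there is a safe algorithm with $H(T)=0$ and $R(T)=O(\sqrt T)$.*

*Proof.* Let $\gamma=\bar\lambda/\lceil\sqrt T\rceil$ and $\Delta=n\gamma/\mu$, with $T$ large enough that $\Delta\le c_{\min}$. Write $s=c-Ax$ and start at $\bar\lambda\mathbf 1$. While $\lambda\ne0$ and $s\ge\Delta\mathbf 1$, pick a link of largest slack among those with a positive price, and lower its price by $\gamma$. Afterward, hold the prices. This is safe, and the descent takes $O(\sqrt T)$ rounds.

If the descent ends with $\lambda\ne0$, we may assume $s_1<\Delta$. Suppose there is a second link and $\lambda_2>0$. The price $\lambda_1$ has been lowered, since $s_1<c_1$, and just after its last reduction we had $s_2-s_1\le\Delta$. Lowering $\lambda_2$ never increases $s_2-s_1$, so $s_2<2\Delta$. In all cases, (2) bounds the regret of each holding round by $3\bar\lambda\Delta=O(1/\sqrt T)$. ∎

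## VI. CONCLUSIONS

We determined the order of the number of price increases that safe pricing requires in the worst case. Decreasing prices suffice for regret $O(\sqrt T)$ on two links, but can force linear regret on three. For every regret target $T^\alpha$ with $0<\alpha<1$, the answer is $\Theta(\log T)$ hikes, compared with the $\Omega(T)$ hikes of the SDGM.

For regret $O(\log T)$, our upper and lower bounds on the number of hikes differ by a factor of $\log\log T$, and we have not closed this gap. It also remains open whether Theorem 1 holds without the dependence on $\kappa$, or when only link loads are observed.

## REFERENCES

[1] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, 1998.

[2] B. Turan and M. Alizadeh, "Safe dual gradient method for network utility maximization problems," arXiv:2208.04446, 2022.

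[3] S. Magnússon, C. Enyioha, K. Heal, N. Li, C. Fischione, and V. Tarokh, "Distributed resource allocation using one-way communication with applications to power networks," in *Proc. CISS*, 2016.

[4] B. Turan, S. Hutchinson, and M. Alizadeh, "A safe first-order method for pricing-based resource allocation in safety-critical networks," arXiv:2310.03808, 2023.

[5] S. Hutchinson, B. Turan, and M. Alizadeh, "Safe pricing mechanisms for distributed resource allocation with bandit feedback," arXiv:2307.15785, 2023.

[6] N. Chen, "Multi-armed bandit requiring monotone arm sequences," arXiv:2106.03790, 2021.

[7] S. Jia, A. Li, and R. Ravi, "Markdown pricing under unknown demand," preprint, 2021.

[8] J. Salem, S. Gupta, and V. Kamble, "Algorithmic challenges in ensuring fairness at the time of decision," arXiv:2103.09287, 2021.

[9] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity theorems in integer linear programming," *Math. Program.*, vol. 34, 1986.

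[10] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, vol. 37, 1990.

[11] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," in *Proc. ICML*, 2015.

[12] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. FOCS*, 2003.
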